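# A Square-root Law for the Order of KKL-based Interval Observers for Single-output Lipschitz Discrete-time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a single-output system that is Lipschitz backward distinguishable from $m$ samples, the Kazantzis-Kravaris/Luenberger (KKL) interval observer of Dinh and Tran uses a linear target of order $m$ and has ultimate width $O(\varepsilon)$ under noise of size $\varepsilon$. This work studies how far that order can be lowered, in the worst case over systems with $n\ge2$ states in a compact set, Lipschitz inverse dynamics and output map, and $m>2n$. We construct a system on which no linear target of order $q<m$ gives width $O(\varepsilon)$, whatever the reconstruction map. For width $O(\varepsilon^a)$ with fixed $a\in(0,1)$, the least order of a time-invariant target grows like $\sqrt{nm}$ as $m\to\infty$. The constants in our upper and lower bounds differ by a factor that is less than $\sqrt2$ and tends to $1$ as $a\to1$. For time-varying linear targets with $2n<q<m$, the supremum of the achievable exponents is exactly $(q-2n)/(q-n)$.

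## I. Introduction

Interval observers, introduced in [1], enclose the state of a system between two computed bounds. Their quality is measured by the width that remains under bounded noise. In the KKL approach, the output drives a stable linear system, called the target, and the state is recovered by inverting a nonlinear map $T$. Building on [2], Dinh and Tran [3] obtained in this way an interval observer for nonlinear discrete-time systems with no particular structure. If $m$ past samples of a scalar output determine the state in a Lipschitz way, their target has order $m$ and their ultimate width is linear in the noise bound.

The window $m$ can be much larger than the state dimension $n$, and much smaller targets are known to give injectivity. For differentiable, backward distinguishable systems, $n+1$ generic complex filters suffice [4], [5], and so do $2n+1$ real states in continuous time [6]. These results give no rate for the modulus of continuity of $T^{-1}$, which is what determines the width. Smooth embeddings are obtained in [7] for generic $C^2$ outputs. The Lipschitz inverses of [2], and of the recent continuous-time work [8], use an order at least equal to the observability order.

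On the geometric side, Hunt and Kaloshin [9] showed that almost every linear map into $\mathbb R^q$ has a Hölder inverse, of any exponent below $1-2n/q$, on a given Euclidean set of box dimension $n<q/2$. Rossi and Shmerkin [10] refined this result and showed that the dimension threshold is sharp. These theorems do not cover time-invariant KKL targets, because a controllable single-input target has only $q$ free parameters up to a change of coordinates.

In this paper, we quantify the effect of this rigidity. Consider single-output systems satisfying the assumptions of [3] on a compact set, with $n\ge2$. Let $\alpha$ be the supremum of the exponents $a$ for which a time-invariant target of order $q$ can always guarantee width $O(\varepsilon^a)$. For $2n<q<m$, we prove

$$
\underline\alpha:=1-\tanh\frac{n(m-1)}{q(q-2n)}\ \le\ \alpha\ \le\ \Big(1-\frac nq\Big)^{\lfloor (m-1)/q\rfloor}=:\overline\alpha . \tag{1}
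$$

The transition from exponents near $0$ to exponents near $1$ therefore takes place at $q\asymp\sqrt{nm}$. With time-varying linear targets, the corresponding supremum is

$$
\beta:=\frac{q-2n}{q-n}<1. \tag{2}
$$

In particular, the order in [3] cannot be lowered by even one without losing linear width on some system.

The design combines the net and Borel–Cantelli method of [9] with a count of the zeros of $\lambda\mapsto T_\lambda(x)-T_\lambda(x')$, where $\lambda$ is a pole of the target. The counterexample uses the classical Gontcharoff polynomials [11], with nodes that are themselves polynomials. To the best of our knowledge, neither bound in (1) has appeared before.

*Notations:* Vector inequalities are component-wise, $\|\cdot\|$ is the $\infty$-norm, $E_n$ is the vector of ones, and $e_i$ is the $i$-th basis vector. The sum of the absolute values of the coefficients of a polynomial $P$ is $|P|_1$; this norm is submultiplicative. The letters $c,C$ denote positive constants that may change from line to line.

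We work with the following class of observers.

**Definition 1.** Consider the system

$$
x_{k+1}=f(x_k),\qquad y_k=h(x_k)+w_k, \tag{3}
$$

with $x_0\in\mathcal X\subset\mathbb R^n$, $y_k\in\mathbb R$, and $|w_k|\le\varepsilon$ for a known $\varepsilon$. A *KKL-based interval observer of order $q$* is given by

$$
z_{k+1}=A_kz_k+B_ky_k,\quad z_0=0\in\mathbb R^q,\qquad x_k^\pm=\Phi^\pm(k,\varepsilon,z_k), \tag{4}
$$

where $\Phi^\pm$ are arbitrary maps such that $x_k^-\le x_k\le x_k^+$ for all $k$, all $x_0\in\mathcal X$, and all admissible noises. Its target is *time-invariant* if $(A_k,B_k)=(A,B)$ for all $k$, with $A$ Schur. Its *ultimate width* is

$$
W(\varepsilon)=\limsup_{k\to\infty}\ \sup_{x_0,w}\|x_k^+-x_k^-\|.
$$

The observer of [3] fits this definition with a time-invariant target. Indeed, with noise bounds $\pm\varepsilon$, its internal bounds equal $R_kz_k$ plus sequences that do not depend on the measurements. Its time-varying change of coordinates $R_k$ can thus be absorbed into $\Phi^\pm$.

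Three auxiliary results are used below.

**Lemma 1** (McShane [12], applied component-wise). *Let $0<a\le1$. A map from a subset of $\mathbb R^p$ to $\mathbb R^{p'}$ satisfying $\|F(u)-F(v)\|\le c\|u-v\|^a$ extends to $\mathbb R^p$ with the same $a$ and $c$.*

The next lemma is an elementary cube packing, in the spirit of [13].

**Lemma 2.** *Let $\Omega$ be the set of words of length $N$ over $b^n$ letters, with $b\ge2$ an integer, and let $\Delta_1,\dots,\Delta_N>0$. There is a map $\iota:\Omega\to[0,\sum_t b^t\Delta_t]^n$ such that $\|\iota(\omega)-\iota(\omega')\|\ge\Delta_t$ whenever $\omega$ and $\omega'$ first differ at position $t$.*

*Proof.* By induction, the words with a given first letter fit in a cube of side $\sum_{t\ge2}b^{t-1}\Delta_t$. Arrange these $b^n$ cubes in a grid with gaps $\Delta_1$. ∎

**Lemma 3.** *Let $0<D<q$ and $0\le u_0<u_1$. Consider $q$ partitions of $[u_0,u_1]$, with at most $M$ intervals in total. Let $L_i(u)$ be the largest length of $I\cap[u_0,u]$ over the intervals $I$ of the $i$-th partition. If $\sum_iL_i(u)\le Du$ for all $u\in(u_0,u_1]$, then*

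$$
u_1\le u_0\exp\frac{DM}{q(q-D)}.
$$

The proof is given in the Appendix.

## II. Main Results

### A. Problem Statement

We make the assumptions of [3], for one output and a compact set.

**Assumption 1.** System (3) satisfies:

- (A1) $\mathcal X$ is compact and $f(\mathcal X)\subset\mathcal X$;
- (A2) $f$ is a bijection of $\mathbb R^n$;
- (A3) $f^{-1}$ and $h$ are globally Lipschitz, with constants $c_f\ge1$ and $c_h$;
- (A4) for some $c_o>0$, the map $\mathcal O=(h\circ f^{-1},\dots,h\circ f^{-m})$ satisfies $\|\mathcal O(x)-\mathcal O(x')\|\ge c_o\|x-x'\|$ on $\mathcal X$.

Denote this class of systems by $\mathcal S(n,m)$.

**Definition 2.** The exponent $\alpha=\alpha(n,m,q)$ is the supremum of the $a\in[0,1]$ such that every system in $\mathcal S(n,m)$ has an observer (4) of order $q$, with a time-invariant target, for which $W(\varepsilon)=O(\varepsilon^a)$ as $\varepsilon\to0$. The exponent $\alpha_{\rm tv}\ge\alpha$ is defined in the same way with arbitrary $(A_k,B_k)$.

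The observer and the implied constant may depend on the system. Our objective is to bound these two exponents. In Sections II-B and II-C, we fix a system in $\mathcal S(n,m)$ and rescale the state so that $\operatorname{diam}\mathcal X\le1$.

### B. Properties of $T$

For $|\lambda|<1/c_f$, set

$$
T_\lambda(x)=\sum_{j\ge0}\lambda^jh(f^{-j-1}(x)),\qquad P_{x,x'}(\lambda)=T_\lambda(x)-T_\lambda(x').
$$

The series converges because $\|f^{-j-1}(x)-f^{-j}(x)\|\le c_f^j\|f^{-1}(x)-x\|$. It satisfies

$$
T_\lambda(f(x))=\lambda T_\lambda(x)+h(x). \tag{5}
$$

Let $\mathcal F$ be the set of real power series $p=\sum p_j\lambda^j$ with $|p_j|\le c_hc_f^{j+1}$ for all $j$ and $\max_{j<m}|p_j|\ge c_o$. This set is compact for locally uniform convergence on $|\lambda|<1/c_f$. By (A3) and (A4), it contains $P_{x,x'}/\|x-x'\|$ for all distinct $x,x'\in\mathcal X$.

**Lemma 4.** *There exist $c_L\ge1$ and $0<\lambda^\star\le1/(6c_f)$ such that:*

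- *(P1) $|P^{(j)}_{x,x'}(\lambda)|\le c_L\|x-x'\|$ for $0\le j\le m$ and complex $|\lambda|\le3\lambda^\star$;*
- *(P2) every $p\in\mathcal F$ has at most $m-1$ zeros in $|\lambda|\le\lambda^\star$, counted with multiplicity.*

*Proof.* The coefficient bounds give (P1) on $|\lambda|\le1/(2c_f)$. If (P2) failed for every $\lambda^\star$, some convergent sequence in $\mathcal F$ would have $m$ zeros tending to $0$. By Hurwitz's theorem, its limit would vanish to order at least $m$ at $0$. No element of $\mathcal F$ does. ∎

A small derivative of $P_{x,x'}$ followed by a large one confines a pole to a set of small measure. For generic poles, this cannot happen at all poles at once, in the following quantitative sense.

**Lemma 5.** *For almost every $(\lambda_1,\dots,\lambda_q)\in(0,\lambda^\star)^q$, the following holds for all large integers $N$. Let $l,j_i,\sigma_i,\tau_i$ be integers with $0\le l\le N$, $0\le j_i<m$, and $0\le\sigma_i\le\tau_i\le N$. If some $x,x'\in\mathcal X$ with $\|x-x'\|\le2^{-l}$ satisfy*

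$$
|P^{(j_i)}_{x,x'}(\lambda_i)|\le2^{-\tau_i},\qquad |P^{(j_i+1)}_{x,x'}(\lambda_i)|\ge2^{-\sigma_i},\qquad i=1,\dots,q,
$$

*then*

$$
\sum_{i=1}^q(\tau_i-\sigma_i)\le2nN-nl+\sqrt N. \tag{6}
$$

*Proof.* Fix $N$ and integer data violating (6). Take a grid of side $2^{-N}/(4c_L)$, and choose one point of $\mathcal X$ in each cell that meets $\mathcal X$. Replace $x,x'$ by the chosen points of their cells. The new points are within $2^{1-l}$ of each other, so there are at most $C2^{2nN-nl}$ possible new pairs. By (P1), each derivative changes by at most $2^{-N-1}$. Hence the function $P$ of the new pair satisfies

$$
|P^{(j_i)}(\lambda_i)|\le2^{1-\tau_i},\qquad |P^{(j_i+1)}(\lambda_i)|\ge2^{-1-\sigma_i}. \tag{7}
$$

Fix this pair and an index $i$, and suppose that (7) holds at some point of $(0,\lambda^\star)$. Apply Jensen's formula on the disc of radius $2\lambda^\star$ around that point. It shows that $P^{(j_i+1)}$ has at most $\log_2(c_L2^{N+1})$ zeros in $(0,\lambda^\star)$. Between these zeros, $P^{(j_i)}$ is monotone. On each such interval, a change of variables shows that (7) holds on a set of measure at most $8\cdot2^{\sigma_i-\tau_i}$.

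The exceptional poles for our data therefore lie in a set of measure at most

$$
C2^{2nN-nl}\prod_{i=1}^q\big(CN2^{\sigma_i-\tau_i}\big)\le CN^q2^{-\sqrt N}.
$$

There are at most $m^q(N+1)^{2q+1}$ choices of data. The total is summable in $N$, and the Borel–Cantelli lemma concludes the proof. ∎

**Lemma 6.** *Let $2n<q<m$. For almost every $(\lambda_1,\dots,\lambda_q)\in(0,\lambda^\star)^q$ and every $0<a<\underline\alpha$, the map $T=(T_{\lambda_1},\dots,T_{\lambda_q})$ satisfies*

$$
\|x-x'\|\le c_a\|T(x)-T(x')\|^a,\qquad x,x'\in\mathcal X, \tag{8}
$$

*for some $c_a>0$. If $q=m-1$, this holds for every $0<a<\beta$.*

*Proof.* Take distinct poles for which Lemma 5 holds, and suppose that (8) fails for some $a\in(0,1)$. Then there are pairs $(x_\nu,x'_\nu)$ with

$$
s_\nu:=\|x_\nu-x'_\nu\|>\nu\|T(x_\nu)-T(x'_\nu)\|^a,\qquad \nu=1,2,\dots
$$

Write $P_\nu=P_{x_\nu,x_\nu'}$, and define $t_\nu$ by $2^{-at_\nu}=s_\nu/\nu$. Then $t_\nu\to\infty$, $|P_\nu(\lambda_i)|\le2^{-t_\nu}$, and $2^{-at_\nu}\le s_\nu\le1$. Along a subsequence, for all $i$ and $j\le m$,

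$$
\frac{P_\nu}{s_\nu}\to p\in\mathcal F,\qquad
\frac{-\log_2s_\nu}{t_\nu}\to\theta\in[0,a],\qquad
\frac{-\log_2|P_\nu^{(j)}(\lambda_i)|}{t_\nu}\to v_{i,j}\in[\theta,\infty].
$$

The bound $v_{i,j}\ge\theta$ comes from (P1). We also have $v_{i,0}\ge1$.

Let $\kappa_i$ be the order of vanishing of $p$ at $\lambda_i$. Then $\sum_i\kappa_i\le m-1$ by (P2), and $v_{i,\kappa_i}=\theta$. Define

$$
b_{i,j}=\min\{1,v_{i,0},\dots,v_{i,j}\},\qquad 0\le j\le\kappa_i.
$$

These numbers decrease from $1$ to $\theta$, so they cut $[\theta,1]$ into at most $\kappa_i$ nondegenerate intervals. For each such interval $[b_{i,j+1},b_{i,j}]$, we have $v_{i,j+1}=b_{i,j+1}$ and $v_{i,j}\ge b_{i,j}$.

Fix $\psi\in(\theta,1]$. For each $i$, let $[\sigma_i,\tau_i]$ be a longest intersection of one of these intervals with $[\theta,\psi]$. Then $v_{i,j_i+1}\le\sigma_i<\tau_i\le v_{i,j_i}$ for some $j_i<\kappa_i$. For small $\eta>0$ and large $\nu$, Lemma 5 applies with $N=\lceil\psi t_\nu\rceil$, $l=\lfloor-\log_2s_\nu\rfloor$, and the integer endpoints $\lceil(\sigma_i+\eta)t_\nu\rceil$ and $\lfloor(\tau_i-\eta)t_\nu\rfloor$. Divide (6) by $t_\nu$, let $\nu\to\infty$, and then let $\eta\to0$. This gives

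$$
\sum_{i=1}^q(\tau_i-\sigma_i)\le2n(\psi-\theta/2). \tag{9}
$$

After a translation by $-\theta/2$, this is the hypothesis of Lemma 3 with $D=2n$ and $M=m-1$. Therefore

$$
1-\frac\theta2\le\frac\theta2\exp\frac{2n(m-1)}{q(q-2n)}.
$$

Since $2/(1+e^{2t})=1-\tanh t$, we obtain $a\ge\theta\ge\underline\alpha$. This proves the first claim.

If $q=m-1$, each of the $q$ partitions consists of a single interval. Then (9) at $\psi=1$ reads $q(1-\theta)\le2n-n\theta$, so $a\ge\theta\ge\beta$. ∎

### C. Interval Observer Design

Suppose that $\|A_k\|\le\gamma<1$ and $\|B_k\|\le1$. Suppose also that continuous maps $T_k$ satisfy (8) with a common constant, together with

$$
T_{k+1}(f(x))=A_kT_k(x)+B_kh(x). \tag{10}
$$

Subtracting (10) from (4) gives

$$
\|z_k-T_k(x_k)\|\le\rho_k:=\gamma^k\max_{\mathcal X}\|T_0\|+\frac{\varepsilon}{1-\gamma}.
$$

Extend $T_k^{-1}$ to a map $T_k^*$ on $\mathbb R^q$ by Lemma 1. The bounds

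$$
x_k^\pm=T_k^*(z_k)\pm c_a\rho_k^aE_n \tag{11}
$$

then enclose $x_k$. They satisfy $W(\varepsilon)=O(\varepsilon^a)$, and their width tends to zero exponentially when $\varepsilon=0$.

**Theorem 1.** *Let system (3) satisfy Assumption 1.*

1. *If $2n<q<m$, then for almost every $(\lambda_i)\in(0,\lambda^\star)^q$ and every $0<a<\underline\alpha$, the target $A=\operatorname{diag}(\lambda_i)$, $B=E_q$ gives an observer with $W(\varepsilon)=O(\varepsilon^a)$. If $q=m-1$, this holds for every $0<a<\beta$.*
2. *If $2n<q<m$ and $0<a<\beta$, some target of order $q$ with $A_k=\gamma I$ and $m$-periodic $B_k$ gives an observer with $W(\varepsilon)=O(\varepsilon^a)$.*
3. *If $q\ge m$, some time-invariant target gives $W(\varepsilon)\le2\varepsilon/c_o$.*

*Proof.* Item 1 follows from (5), Lemma 6, and (11).

For Item 2, let $(B_k)_{k\in\mathbb Z}$ be $m$-periodic and set

$$
M_k=(B_{k-1},\dots,B_{k-m}),\qquad
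H=\operatorname{diag}(1,\gamma,\dots,\gamma^{m-1})\sum_{i\ge0}\gamma^{im}\,\mathcal O\circ f^{-im}.
$$

Then $T_k=M_kH$ solves (10). The terms with $i\ge1$ have total Lipschitz constant $O(\gamma^m)$. By (A4), we can therefore fix $\gamma>0$ so small that $H$ is bi-Lipschitz on $\mathcal X$.

Draw the entries of $B_0,\dots,B_{m-1}$ independently and uniformly in $[0,1]$. For $V\ne0$, the probability that $\|M_kV\|\le t$ is at most $(2t/\|V\|)^q$. For large $N$, consider the event that some pair satisfies

$$
\|x-x'\|>2^{-aN}\quad\text{and}\quad\|T_k(x)-T_k(x')\|\le2^{-N}.
$$

Group the pairs by the integer $l\le aN$ with $2^{-l-1}<\|x-x'\|\le2^{-l}$, and pass to a grid of side $2^{-N}$ as in Lemma 5. The new points are at least $2^{-l-2}$ apart, and their images are within $C2^{-N}$. The event thus has probability at most

$$
C\sum_{0\le l\le aN}2^{2nN-nl}\,2^{-q(N-l)}\le C\,2^{-(q-n)(\beta-a)N}.
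$$

This is summable in $N$. Almost surely, each of the $m$ maps $T_k$ avoids the event for all large $N$, and hence satisfies (8). We conclude by (11).

Item 3 is the classical shift register. Storing the last $m$ outputs gives $\|z_k-\mathcal O(x_k)\|\le\varepsilon$ for $k\ge m$, and $\mathcal O^{-1}$ has a $1/c_o$-Lipschitz extension. For $k<m$, return a box containing $\mathcal X$. ∎

**Remark 1.** The target in Item 1 is non-negative, so it needs no change of coordinates. Its poles can be arbitrarily small, so the arbitrarily fast noise-free convergence of [3] is retained.

### D. Lower Bounds on the Width

We now construct one system that limits all targets at once. Its dynamics will satisfy $f^m=\mathrm{id}$. One period of its output is

$$
Y(x)=\big(h(x),h(f(x)),\dots,h(f^{m-1}(x))\big),
$$

which is $\mathcal O(x)$ in reverse order. We identify $V\in\mathbb R^m$ with the polynomial $V(\lambda)=\sum_{i=1}^mV_i\lambda^{m-i}$. The first step is to prescribe many of the differences $Y(x)-Y(x')$.

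**Definition 3.** A *pattern* with constant $C_0\ge2$ consists of a scale $s\in(0,1]$, a set $Z\subset[0,C_0]^n$, and a $C_0$-Lipschitz map $\varphi:Z\to\mathbb R^{m-n}$ with $\|\varphi\|\le C_0s$. Its *secants* are the vectors

$$
(v,\varphi(\zeta))\in\mathbb R^m,\qquad \zeta\in Z,\quad v\in\mathbb R^n,\quad s\le v_1\le2s,\quad\|v\|\le C_0.
$$

A *pattern sequence* is a family of patterns indexed by $\ell=1,2,\dots$, with a common constant.

**Lemma 7.** *Let $m>n\ge2$. Consider finitely many pattern sequences and a finite set $\mathcal U$ of invertible $m\times m$ matrices. There is a system in $\mathcal S(n,m)$, with $f$ a rotation of order $m$, that has the following property. For every $\ell$, every secant $V$ of the $\ell$-th pattern of one of the sequences, and every $U\in\mathcal U$,*

$$
\ell^{-2}UV=Y(x)-Y(x')\quad\text{for some }x,x'\in\mathcal X.
$$

*Proof.* First, consider one pattern. Move each $\zeta\in Z$ to

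$$
\hat\zeta=\zeta+\tfrac{5s}{2}\lfloor2\zeta_1/s\rfloor e_1\in[0,6C_0]^n.
$$

This does not decrease distances, and $\hat\zeta_1\in3s\mathbb Z+[0,s/2)$. For $v$ as in Definition 3, the first coordinate of $\hat\zeta-v$ lies in $3s\mathbb Z+[s,5s/2)$. These two families of points are therefore at least $s/2$ apart.

Assign the value $\varphi(\zeta)$ to $\hat\zeta$. Assign the value $0$ to all points $\hat\zeta-v$ and to all points outside $(-7C_0,7C_0)^n$. This defines a $2C_0$-Lipschitz map, which we extend to $\mathbb R^n$ by Lemma 1. Every secant is a difference of two points of its graph.

Second, consider one sequence, and let $\Gamma_\ell$ be the map built from its $\ell$-th pattern. Since $\sum\ell^{-2}<\infty$, we can choose points $\xi_\ell$ such that the cubes $\xi_\ell+\ell^{-2}(-7C_0,7C_0)^n$ are disjoint and lie in one compact cube $Q$. The map

$$
\Gamma(x)=\sum_{\ell\ge1}\ell^{-2}\Gamma_\ell\big(\ell^2(x-\xi_\ell)\big)
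$$

is $4C_0$-Lipschitz, because at most one term is nonzero at each point. Hence $x\mapsto U(x,\Gamma(x))$ is bi-Lipschitz on $Q$, and its differences include all the vectors $\ell^{-2}UV$. Doing this for each sequence and each $U$ gives finitely many bi-Lipschitz maps $g_i:Q_i\to\mathbb R^m$, $i=1,2,\dots$

Finally, let $f$ be the rotation by $2\pi/m$ in the first two coordinates. Translate the domain $Q_i$ of $g_i$ so that its center is $iDe_1$. For large $D$, the sets $f^j(Q_i)$, $0\le j<m$, are pairwise disjoint. Let $\mathcal X$ be their union, and define $h$ on $\mathcal X$ by requiring

$$
Y=g_i+iDe_1\quad\text{on }Q_i.
$$

The map $h$ is Lipschitz on finitely many disjoint compact pieces, hence on $\mathcal X$. Extend it by Lemma 1. Items (A1)–(A3) hold.

Since $Y\circ f$ is a cyclic shift of $Y$, the map $Y$ is bi-Lipschitz on each piece. The images of the pieces lie near the distinct points $iDe_j\in\mathbb R^m$, within a distance independent of $D$. For large $D$, they are therefore separated, which gives (A4). ∎

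A time-invariant target cannot see multiples of its characteristic polynomial $\chi$. The next lemma, which is the core of the construction, places a secant very close to such a multiple for every $\chi$.

**Lemma 8.** *Let $n<q<m$. There are $\delta\in(0,1)$, $C>0$, and a pattern sequence with scales $s_\ell=\delta^{\ell\overline\alpha}$ such that the following holds. For every $\ell$ and every monic real polynomial $\chi$ of degree $q$ with roots in the unit disc, some secant of the $\ell$-th pattern lies within $C\delta^\ell$ of a multiple of $\chi$ of degree less than $m$.*

*Proof.* All constants below depend only on $n,m,q$. Let $r=\lfloor(m-1)/q\rfloor$, fix $\ell$, and set

$$
N_j=\ell q^j(q-n)^{r-j},\qquad d_j=2^{-nN_j}\quad(0\le j\le r),\qquad s=2^{-qN_0}.
$$

Since $(q-n)N_j=qN_{j-1}$, induction gives

$$
s\,d_1\cdots d_j=2^{-qN_j}. \tag{12}
$$

With $\delta=2^{-q^{r+1}}$, we have $2^{-qN_r}=\delta^\ell$ and $s=\delta^{\ell\overline\alpha}$.

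Every admissible $\chi$ lies in the cube of monic polynomials of degree $q$ whose other coefficients are in $[-2^q,2^q]$. Subdivide this cube repeatedly into $2^{nq}$ congruent subcubes. The cubes of depth $t$ have diameter at most $C2^{-nt}$ for $|\cdot|_1$. A cube of depth $N_r$ is addressed by a word $\omega$ of length $N_r$. For $1\le j\le r$, let $K_j$ be its ancestor of depth $N_j$, and let $u_j\in\mathbb R[\lambda]$ be the center of $K_j$.

*Step 1: A polynomial for each word.* Define the Gontcharoff polynomials in a variable $X$, with coefficients in $\mathbb R[\lambda]$, by $G_0=1$ and

$$
G_j(X)=j\,(X-u_j)\int_0^1G_{j-1}\big(u_j+\tau(X-u_j)\big)\,d\tau. \tag{13}
$$

Equivalently, $\partial_XG_j=jG_{j-1}$ and $G_j(u_j)=0$. Each $G_j$ is a homogeneous polynomial of degree $j$ in $(X,u_1,\dots,u_j)$, and it equals $(X-1)^j$ if all $u_i$ are replaced by $1$. Since the $u_i$ are monic of degree $q$, it follows that

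$$
F_\omega:=(-1)^rG_r(0)
$$

is monic of degree $rq$ in $\lambda$, with $|F_\omega|_1\le C$.

The sets $K_j$ are convex and nested, and $u_j\in K_j$. Induction in (13) therefore gives

$$
|G_j(X)|_1\le j!\prod_{i=1}^j\operatorname{diam}K_i\qquad\text{for }X\in K_j. \tag{14}
$$

Set $V_\omega=s\lambda^{m-1-rq}F_\omega$, a vector of $\mathbb R^m$ with first entry $s$. Suppose that $\chi\in K_r$. The polynomial $G_r(0)-G_r(\chi)$ is a multiple of $\chi$ of degree at most $rq$. By (12) and (14), $V_\omega$ is thus within

$$
s\,|G_r(\chi)|_1\le Cs\,d_1\cdots d_r=C\delta^\ell
$$

of a multiple of $\chi$ of degree less than $m$. It remains to realize all the $V_\omega$ as secants of one pattern.

*Step 2: Dependence on the word.* We claim that $\|V_\omega-V_{\omega'}\|\le C\Delta_t$ when $\omega$ and $\omega'$ first differ at position $t$, where

$$
\Delta_t=s\quad(t\le N_0),\qquad \Delta_t=2^{-qN_{j-1}-nt}\quad(N_{j-1}<t\le N_j).
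$$

For $t\le N_0$, this follows from $|F_\omega|_1\le C$.

Let $N_{j-1}<t\le N_j$, and let $K$ be the common cube of depth $t-1$. The two words have the same $u_1,\dots,u_{j-1}$, and hence the same $G_0,\dots,G_{j-1}$. For either word, the induction proving (14) remains valid when $K_j,\dots,K_r$ are all replaced by $K$. For a fixed $X_0\in K$, it yields

$$
|G_i(X_0)|_1\le C\,d_1\cdots d_{j-1}2^{-nt}\qquad(i\ge j).
$$

By Taylor's formula in $X$,

$$
G_r(0)=\sum_{i=0}^r\binom riG_i(X_0)(-X_0)^{r-i}.
$$

The terms with $i<j$ agree for the two words. Hence $|F_\omega-F_{\omega'}|_1\le Cd_1\cdots d_{j-1}2^{-nt}$, and (12) proves the claim.

*Step 3: Packing.* Apply Lemma 2 with $b=2^q$. The words fit in a cube of side

$$
\sum_t2^{qt}\Delta_t\le2s\,2^{qN_0}+\sum_{j=1}^r2\cdot2^{(q-n)N_j-qN_{j-1}}=2(r+1).
$$

Let $Z$ be the image of $\iota$, and let $\varphi(\iota(\omega))$ consist of the last $m-n$ entries of $V_\omega$. By Step 2, this is a pattern whose constant does not depend on $\ell$. For a large enough choice of that constant, every $V_\omega$ is one of its secants. ∎

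A time-varying target can have an arbitrary kernel. We handle this case with secants in nearly all directions, an idea used for projections of fractal sets in [10].

**Lemma 9.** *Let $2n\le q<m$. There are $\delta\in(0,1)$, $C>0$, a pattern sequence with scales $s_\ell=\delta^{\ell\beta}$, and a finite set $\mathcal U$ of orthogonal matrices such that the following holds. For every $\ell$ and every $M\in\mathbb R^{q\times m}$, there are $U\in\mathcal U$ and a secant $V$ of the $\ell$-th pattern with $UV$ within $C\delta^\ell$ of $\ker M$. If $q=2n$, they can be chosen with $UV\in\ker M$.*

*Proof.* Let $p=q-n$. Consider the vectors

$$
(v,u,1,0,\dots,0),\qquad v\in(1,2)^n,\quad u\in(0,1)^p. \tag{15}
$$

Their positive multiples form an open cone in $\mathcal E=\mathbb R^{q+1}\times\{0\}$. By compactness of the sphere, finitely many orthogonal images of this cone cover $\mathcal E\setminus\{0\}$. Let $\mathcal U$ be the corresponding set of matrices. Since $\ker M\cap\mathcal E\ne\{0\}$, some $U\in\mathcal U$ maps a vector (15) into $\ker M$.

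If $q=2n$, take $s=1$, $Z=[0,1]^n$, and $\varphi(u)=(u,1,0,\dots,0)$ for every $\ell$. All vectors (15) are then secants.

If $q>2n$, set $\delta=2^{-p}$ and $s=2^{-(p-n)\ell}=\delta^{\ell\beta}$. Subdivide $[0,1]^p$ repeatedly into $2^{np}$ congruent subcubes, down to depth $\ell$. Let $u(\omega)$ be the center of the cube with address $\omega$. Lemma 2, with $b=2^p$ and $\Delta_t=s2^{-nt}$, places the words in $[0,2]^n$. The map

$$
\varphi(\iota(\omega))=s\,(u(\omega),1,0,\dots,0)
$$

is $2^n$-Lipschitz. Every vector (15), multiplied by $s$, lies within $s2^{-n\ell}=\delta^\ell$ of one of its secants. ∎

**Theorem 2.** *Let $n\ge2$ and $m>2n$. There are a system in $\mathcal S(n,m)$, with $f$ a rotation, and constants $c,\varepsilon_0>0$ such that every observer (4) of order $q$ for this system satisfies the following.*

1. *If $q\le2n$, then $W(\varepsilon)\ge c$ for all $\varepsilon\ge0$.*
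2. *If $2n<q<m$, then $W(\varepsilon)\ge c\,\varepsilon^{\beta}/\ln^2(1/\varepsilon)$ for $0<\varepsilon\le\varepsilon_0$.*
3. *If $2n<q<m$ and the target is time-invariant, then $W(\varepsilon)\ge c\,\varepsilon^{\overline\alpha}/\ln^2(1/\varepsilon)$ for $0<\varepsilon\le\varepsilon_0$.*

*The constants do not depend on the observer, so the bounds also hold if the target is redesigned for each $\varepsilon$.*

*Proof.* Apply Lemma 7 to the sequences of Lemmas 8 and 9 for all $2n\le q<m$, with all the matrices of Lemma 9 and the identity.

Fix an observer and a time $k$ divisible by $m$. If the measurements are $m$-periodic with first period $V$, then $z_k=M_kV$ for a matrix $M_k\in\mathbb R^{q\times m}$. Suppose that

$$
Y(x)-Y(x')-w\in\ker M_k\quad\text{for some }w\in\mathbb R^m\text{ with }\|w\|\le\varepsilon. \tag{16}
$$

The solution from $x$ without noise and the solution from $x'$ with periodic noise $w$ then produce the same $z_k$, and hence the same bounds. Their states at time $k$ are $x$ and $x'$. The width of these bounds is therefore at least $\|x-x'\|$.

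For a time-invariant target,

$$
M_kV=\sum_{i=0}^{k/m-1}A^{im}V(A)B.
$$

By the Cayley–Hamilton theorem, $\ker M_k$ contains every multiple of the characteristic polynomial of $A$ of degree less than $m$.

Given a small $\varepsilon$, let $\ell$ be the least integer with $C\delta^\ell\le\varepsilon$, where $C$ and $\delta$ come from Lemma 8. Then $\delta^\ell\ge c\varepsilon$ and $\ell=O(\ln(1/\varepsilon))$. Lemma 8 gives a secant $V$ within $\varepsilon$ of $\ker M_k$. Lemma 7 gives $x,x'$ with $Y(x)-Y(x')=\ell^{-2}V$, so (16) holds. Since $Y$ is Lipschitz and $\|V\|\ge s_\ell$,

$$
\|x-x'\|\ge c\,\ell^{-2}s_\ell\ge c\,\varepsilon^{\overline\alpha}/\ln^2(1/\varepsilon).
$$

This holds at every multiple $k$ of $m$, which proves Item 3.

Item 2 follows in the same way from Lemma 9, with $UV$ in place of $V$. For Item 1, pad $M_k$ with zero rows to reach $2n$ rows, and use the last statement of Lemma 9 with $\ell=1$. Then (16) holds with $w=0$ and $\|x-x'\|\ge c$. ∎

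Theorems 1 and 2 combine as follows.

**Corollary 1.** *Let $n\ge2$ and $m>2n$.*

1. *We have $\alpha=\alpha_{\rm tv}=0$ for $q\le2n$, and $\alpha=\alpha_{\rm tv}=1$ for $q\ge m$.*
2. *For $2n<q<m$, the bounds (1) hold and $\alpha\le\alpha_{\rm tv}=\beta$, with equality if $q=m-1$.*
3. *Fix $n$ and $a\in(0,1)$. Let $q_a$ be the least order for which every system in $\mathcal S(n,m)$ has an observer with a time-invariant target and $W(\varepsilon)=O(\varepsilon^a)$. As $m\to\infty$,*

$$
(1-o(1))\sqrt{\frac{nm}{\ln(1/a)}}\ \le\ q_a\ \le\ (1+o(1))\sqrt{\frac{nm}{\operatorname{artanh}(1-a)}}. \tag{17}
$$

*Proof.* Items 1 and 2 are immediate from the two theorems. For Item 3, the order $q=2n+\lceil\sqrt{nm/\operatorname{artanh}(1-a)}\,\rceil$ gives $\underline\alpha>a$, which proves the upper bound. In particular, $2n<q_a=O(\sqrt m)$. The inequality $a\le\overline\alpha$ at $q=q_a$ then gives

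$$
\ln\frac1a\ \ge\ \frac n{q_a}\Big\lfloor\frac{m-1}{q_a}\Big\rfloor=(1-o(1))\frac{nm}{q_a^2}.\qquad∎
$$

**Remark 2.** Since $\operatorname{artanh}(1-a)=\frac12\ln\frac{2-a}{a}$, the ratio of the two constants in (17) is less than $\sqrt2$ and tends to $1$ as $a\to1$. We do not determine the exact value of $\alpha$ for $2n<q<m-1$.

**Remark 3.** The output map in Theorem 2 is Lipschitz, as in [3], but it is not claimed to be smooth. A fixed smooth system may admit a smaller observer with linear width. The lower bounds concern targets that are linear in the state and the measurement, as in (4).

## III. An Illustrative Example

Consider planar systems with a window of $m=1001$ samples. The design of [3] has order $1001$. Corollary 1 gives the following worst-case exponents, with the bounds rounded outward.

| Order $q$ | Time-invariant target | Time-varying target |
|---|---|---|
| $4$ | $0$ | $0$ |
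| $20$ | between $7\cdot10^{-6}$ and $0.006$ | $8/9$ |
| $50$ | between $0.298$ and $0.443$ | $23/24$ |
| $100$ | between $0.794$ and $0.818$ | $48/49$ |
| $200$ | between $0.949$ and $0.951$ | $98/99$ |
| $1000$ | $498/499$ | $498/499$ |
| $1001$ | $1$ | $1$ |

One fifth of the original order always gives width $O(\varepsilon^{0.949})$. At order $20$, no choice of $A$, $B$, $R_k$, and reconstruction map guarantees even $O(\varepsilon^{0.006})$, while a periodic input gain gives $O(\varepsilon^{0.88})$. For long windows, (17) places the order needed for width $O(\varepsilon^{0.9})$ between $3.08\sqrt{nm}$ and $3.16\sqrt{nm}$. These figures describe the limit $\varepsilon\to0$; the multiplicative constants in the widths have not been optimized.

## IV. Conclusion

For single-output Lipschitz backward distinguishable systems on compact sets, with $n\ge2$ and $m>2n$, the order $m$ used in [3] is the least order of a linear target that always gives linear width. Accepting any fixed exponent in $(0,1)$ lowers the required order to a constant multiple of $\sqrt{nm}$ for long windows, and time-invariant targets can go no further. A periodic input gain makes the required order independent of the window. The exact constant in (17), the case of several outputs, and nonlinear targets are left open.

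## Appendix

We prove Lemma 3. It suffices to treat $u_0>0$. Indeed, if $u_0=0$, restricting the partitions to $[u_0',u_1]$ preserves the hypothesis, and letting $u_0'\to0$ in the conclusion gives a contradiction. We may also assume that there are exactly $M$ intervals. Since each $L_i$ is constant beyond $u_1$, the hypothesis holds for all $u>u_0$.

Let $\Lambda=\ln(u_1/u_0)$. The mean of $\ln(b/b')$ over the $M$ intervals $[b',b]$ is $t=q\Lambda/M$. Set $\rho=2-e^{-t}$, so that $1<\rho\le e^t$.

If $[b',b]$ belongs to the $i$-th partition, then $L_i(u)\ge\min\{u,b\}-b'$ for $u\ge b'$. Substituting $u=b'v$ gives

$$
\int_{\rho b'}^{\rho b}\frac{L_i(u)}{u^2}\,du\ \ge\ J\Big(\ln\frac b{b'}\Big),\qquad
J(\tau):=\int_\rho^{\rho e^\tau}\frac{\min\{v,e^\tau\}-1}{v^2}\,dv.
$$

Direct integration yields

$$
J(\tau)=\begin{cases}(e^\tau+e^{-\tau}-2)/\rho,& e^\tau\le\rho,\\[2pt] \tau-\ln\rho+1-(2-e^{-\tau})/\rho,& e^\tau\ge\rho.\end{cases}
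$$

The derivative $J'$ increases on both ranges, and both formulas give $J'=1-\rho^{-2}$ at $e^\tau=\rho$. Hence $J$ is convex. Summing over all intervals and using Jensen's inequality, we obtain

$$
MJ(t)\le\int_{\rho u_0}^{\rho u_1}\frac{\sum_iL_i(u)}{u^2}\,du\le D\Lambda=\frac{DMt}{q}.
$$

By the choice of $\rho$, we have $J(t)=t-\ln(2-e^{-t})$. Moreover, $\ln(2-e^{-t})\le t/(1+t)$, because both sides vanish at $0$ and their derivatives satisfy $1/(2e^t-1)\le1/(1+t)^2$. Thus $J(t)\ge t^2/(1+t)$.

It follows that $t/(1+t)\le D/q$, that is, $t\le D/(q-D)$. Therefore $\Lambda\le DM/(q(q-D))$. ∎
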